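# Slack Reformulations of Abs-Normal NLPs: Rigidity and Minimal Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absolute value slacks turn the $m$ inequalities of an abs-normal NLP into equations. They preserve the linear independence kink qualification (LIKQ) and Abadie's kink qualification (AKQ), but they replace each strictly feasible point by $2^m$ copies. We determine how many copies are needed when any system of abs-normal equations may replace the inequalities. Among systems that preserve LIKQ, the minimum is $2$. It is $2^{\lceil m/2\rceil}$ if B-stationarity must also be preserved, and $2^m$ if M-stationarity or AKQ must be preserved. In the last case, every system with finitely many slack values is locally the absolute value slack in other coordinates. For real analytic systems, LIKQ alone forces $2^m$. When only certain inequalities can be active together and the slacks stay bounded, the exponents become chromatic numbers. If the equations may also change from one neighborhood to another, binary linear codes take the place of colorings.

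**Keywords.** Non-smooth NLPs, abs-normal form, slack variables, kink qualifications, stationarity concepts

## 1 Introduction

We study non-smooth programs in abs-normal form [8, 9],

$$
\min_{t,z^t}\ f(t)\quad\text{s.t.}\quad c_{\mathcal E}(t,|z^t|)=0,\quad c_{\mathcal I}(t,|z^t|)\ge0,\quad z^t=c_{\mathcal Z}(t,|z^t|).\tag{I-NLP}
$$

The data are $C^1$, there are $m\ge1$ inequalities, and $\partial_2c_{\mathcal Z}$ is strictly lower triangular. Eliminating $z^t$ gives constraints $g(t)=0$ and $h(t)\ge0$, where $g$ and $h$ are locally Lipschitz and directionally differentiable.

Following an idea of Griewank, the inequalities can be replaced by $h(t)=|w|$. Hegerhorst-Schultchen, Kirches and Steinbach show that this preserves LIKQ [10] and AKQ [11], and they point to the non-uniqueness of $w$ as a drawback. We ask whether a different formula could avoid it. The obvious candidates $h-|h|=0$ and $\min_ih_i=|w|$ produce one and two copies, respectively, but both can destroy LIKQ.

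We use the notions of [10, 11] in the following equivalent form.

**Definition 1.1 (Split Form).** Let $\hat t$ be feasible, with active inequality set $A$. If $z_j^t$ vanishes at $\hat t$, replace $z^t_j$ by $u^t_j-v^t_j$ and $|z^t_j|$ by $u^t_j+v^t_j$. Otherwise fix the sign of $z_j^t$ and eliminate this variable by its switching equation. Near $\hat t$, the constraints become

$$
G(t,u^t,v^t)=0,\qquad H(t,u^t,v^t)\ge0,\qquad 0\le u^t\perp v^t\ge0 .
$$

Here $G$ and $H$ are $C^1$, and $G$ includes the remaining switching equations. Derivatives are taken at $(\hat t,0,0)$.

**Definition 1.2 (Kink Qualifications).**

- *LIKQ* holds if $\partial_t(G,H_A)$ has full row rank.
- The interior direction kink qualification, *IDKQ*, holds if $\partial_tG$ has full row rank and $\partial_tH_A\,d>0$ for some $d\in\ker\partial_tG$.
- *AKQ* holds if the tangent cone to the set of feasible $t$ equals the linearized cone $\{\delta t: g'(\hat t;\delta t)=0,\ h_A'(\hat t;\delta t)\ge0\}$.

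Guignard's kink qualification (GKQ) of [11] follows from AKQ. We only use that it forces these two cones to have the same closed convex hull.

**Definition 1.3 (Stationarity).** Vectors $(\lambda,\mu^+,\mu^-)$ are *multipliers* at $\hat t$ if

$$
f'(\hat t)\,\delta t=\lambda^TDH_A\,\delta+(\mu^+)^T\delta u^t+(\mu^-)^T\delta v^t\quad\text{for all }\delta=(\delta t,\delta u^t,\delta v^t)\in\ker DG.\tag{1.1}
$$

The point is *M-stationary* if it has multipliers such that $\lambda\ge0$ and each pair $(\mu_j^+,\mu_j^-)$ is positive or has product zero. It is (linearized) *B-stationary* if $f'(\hat t)\delta t\ge0$ on the linearized cone.

Under LIKQ, the map $\delta\mapsto(DH_A\delta,\delta u^t,\delta v^t)$ is surjective on $\ker DG$. Hence multipliers exist if and only if $f'(\hat t)\delta t$ vanishes on the kernel of this map, and they are unique. B-stationarity then means that they exist and are nonnegative.

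### Literature

Absolute value slacks were introduced in [12] and analyzed in [10, 11]. It is shown in [10] that they do not preserve IDKQ. Ding and Wright [5] list the same sign ambiguity among the objections to squared slacks.

Levin, Kileel and Boumal [14] characterize the smooth parametrizations that preserve local minimizers or stationary points for all objectives. Li and Fukuda [15] prove a restriction on all smooth slack maps for the exponential cone. We adopt from [14] the idea of treating the reformulation as the object of study. We know of no earlier work that minimizes the number of slack values subject to preserving kink qualifications.

In real algebraic geometry, the elimination of inequalities was studied by Motzkin [18] and Pecker [19]. Lemma 3.5 below is a variant of known facts about powers of two in that subject; compare the congruences for iterated links in [17].

The reflection construction in Section 5.2 is taken from toric topology [4]. The combinatorial quantities in Section 5 are also known there, as generalized chromatic numbers [3] and the real Buchstaber invariant [3, 6, 7]. Our contribution in that section is to realize them by abs-normal equations and to show that no reformulation does better.

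### Contributions

We find the exact minimal number of slack values among reformulations that preserve LIKQ. In the last column of the table, the active sets are confined to a family $\mathcal K$ and the slacks must stay bounded. The chromatic numbers $\chi_q$ are defined in Section 4.2.

| Further requirement | Arbitrary active sets | Active sets in $\mathcal K$ |
|---|---|---|
| none, or local minimizers preserved | $2$ | $2$ |
| B-stationarity preserved | $2^{\lceil m/2\rceil}$ | $2^{\chi_2(\mathcal K)}$ |
| M-stationarity or AKQ preserved | $2^m$ | $2^{\chi_1(\mathcal K)}$ |

The third row rests on a rigidity theorem for the absolute value slack. The first two rows are attained by explicit $C^\infty$ formulas, and we prove that no real analytic formula goes below $2^m$.

Suppose that at most $n\ge2$ inequalities can be active together. A single abs-normal form still needs $2^m$ values to preserve LIKQ and AKQ. For locally defined forms the minimum drops to $\Theta(m^{\lfloor n/2\rfloor})$, for fixed $n$. We also show that no reformulation preserves IDKQ when $m\ge2$.

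### Structure

Section 2 defines slack schemes and gives criteria for preserving LIKQ and stationarity. Section 3 proves rigidity and the lower bounds, and Section 4 constructs optimal schemes. Section 5 treats restricted active sets. Section 6 concludes.

## 2 Slack Schemes

This section makes precise what may replace the condition $c\ge0$, where $c$ stands for the value $h(t)$.

### 2.1 General Slack Schemes

For $c\in\mathbb R^m_+$ let $A(c)=\{i:c_i=0\}$. We write $Q^\circ=(0,\infty)^m$ and $F_i=\{c\ge0:A(c)=\{i\}\}$. Let $\mathcal K$ be a family of subsets of $\{1,\dots,m\}$ that contains the singletons and is closed under taking subsets. Then

$$Q_{\mathcal K}=\{c\ge0:A(c)\in\mathcal K\}$$

is convex and relatively open in $\mathbb R^m_+$.

**Definition 2.1 (Slack Scheme).** Consider a $C^1$ abs-normal system

$$
b_{\mathcal E}(c,w,|z^w|)=0,\qquad z^w=b_{\mathcal Z}(c,w,|z^w|),
$$

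with $(c,w)$ in an open subset of $\mathbb R^m\times\mathbb R^k$. Let $\mathcal W$ be its set of solutions $(c,w)$, and let $\pi(c,w)=c$.

We call it a *slack system* if $\pi(\mathcal W)$ lies in $\mathbb R^m_+$ and meets $Q^\circ$. It is a *scheme for* $\mathcal K$ if $\pi(\mathcal W)=Q_{\mathcal K}$, and simply a *scheme* if $\pi(\mathcal W)=\mathbb R^m_+$.

The fibers of $\pi:\mathcal W\to\mathbb R^m_+$ are the *slack sets*. The supremum of their cardinalities is the *multiplicity*. A scheme for $\mathcal K$ is *proper* if compact subsets of $Q_{\mathcal K}$ have compact preimages.

Substituting $c=h(t)$ gives the *lifted problem*, an abs-normal NLP without inequalities. A *lift* of a feasible point $\hat t$ is a pair $(\hat t,w)$ with $(h(\hat t),w)\in\mathcal W$.

**Definition 2.2 (Preservation).** The following statements range over all problems (I-NLP) with $m$ inequalities, all feasible points $\hat t$, and all their lifts. A slack system *preserves*

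- a kink qualification if its validity at $\hat t$ implies its validity at the lift;
- B- or M-stationarity if, whenever LIKQ holds at $\hat t$, the lift is stationary exactly when $\hat t$ is;
- local minimizers if the lift is a local minimizer exactly when $\hat t$ is.

For $p=(\hat c,\hat w)\in\mathcal W$ we write $A=A(\hat c)$, or $A(p)$, with complement $A^c$. The number of switching variables $z^w_j$ that vanish at $p$ is $r=r(p)$. The split form of the slack system at $p$ is denoted by $\Gamma(c,w,u,v)=0$.

We often test with the linear programs

$$
\min_{t\in\mathbb R^m}\ \lambda^Tt_A\quad\text{s.t.}\quad h_i(t)=t_i\ge0\ (i\in A),\quad h_i(t)=\hat c_i\ge0\ (i\notin A).\tag{T$_\lambda$}
$$

At $\hat t=0$ they satisfy LIKQ and have the multiplier $\lambda$, which may be any vector in $\mathbb R^A$.

### 2.2 Preservation of Strong Kink Qualifications

**Lemma 2.3 (Rank Condition and Charts).** *A slack system preserves LIKQ if and only if $\partial_{(c_A,w)}\Gamma$ has full row rank at every $p\in\mathcal W$.*

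*In this case, each $p$ has a $C^1$ map $(c,w)=\Phi(u,v,\eta)$ such that*

$$(\zeta,\eta)\mapsto\Phi([\zeta]^+,[\zeta]^-,\eta)$$

*is a homeomorphism from a neighborhood of $0\in\mathbb R^r\times\mathbb R^{n_\eta}$ onto a neighborhood of $p$ in $\mathcal W$. The coordinates $\zeta$ are the switching variables that vanish at $p$, and $r+n_\eta$ does not depend on $p$.*

*At the origin, $\partial_\eta c_A=0$, the map $\partial_\eta c_{A^c}$ is surjective, and the* edge vectors

$$d_j^+=\partial_{u_j}c_A,\qquad d_j^-=\partial_{v_j}c_A\qquad(j=1,\dots,r)$$

*are nonnegative.*

*Proof.* LIKQ for the lift of (T$_0$) is exactly the rank condition, so the condition is necessary.

Now assume it. By the implicit function theorem, the solutions of $\Gamma=0$ near $(p,0,0)$ have the form $(c,w)=\Phi(u,v,\eta)$. Here $\eta$ is a linear coordinate of $(c,w)-p$ along $N=\ker\partial_{(c,w)}\Gamma$. Restricting to complementary $(u,v)$ gives the chart. If $b_{\mathcal E}$ has $\ell$ components, then $r+n_\eta=m+k-\ell$.

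The function $c_A$ is nonnegative on $\mathcal W$ and vanishes at $p$. This gives $\partial_\eta c_A=0$ and $d_j^\pm\ge0$. By the rank condition, every $\delta c_{A^c}$ extends to a vector in $N$. Hence $\partial_\eta c_{A^c}$ is surjective.

Since $\delta c_A=0$ on $N$, it also follows that the range of $\partial_{c_{A^c}}\Gamma$ lies in the range of $\partial_w\Gamma$. The split form of a lifted problem is

$$G(t,u^t,v^t)=0,\qquad\Gamma(H(t,u^t,v^t),w,u,v)=0.$$

Under LIKQ at $\hat t$ we can prescribe $\partial_tG\,\delta t$ and $\partial_tH_A\,\delta t$ freely. The contribution of $\partial_tH_{A^c}\,\delta t$ can be canceled by $\delta w$. The rank condition therefore gives LIKQ at the lift. ∎

**Corollary 2.4.** *For $m\ge2$, no scheme preserves IDKQ.*

*Proof.* LIKQ implies IDKQ, and the two coincide for lifted problems. A scheme that preserves IDKQ therefore preserves LIKQ.

Take $p$ over $\hat c=0$ and $h(t)=t\mathbf 1$ with $t\in\mathbb R$. IDKQ holds at $0$, so $(\partial_c\Gamma\,\mathbf 1,\partial_w\Gamma)$ is surjective. Thus every $\delta c$ admits $\tau$ and $\delta w$ with $(\delta c-\tau\mathbf 1,\delta w)\in N$. The $c$-component of a vector in $N$ vanishes, so $\delta c=\tau\mathbf 1$. This forces $m=1$. ∎

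### 2.3 Preservation of Stationarity

**Lemma 2.5 (Multipliers of a Lift).** *Suppose that the slack system preserves LIKQ and that LIKQ holds at $\hat t$. A lift has multipliers if and only if $\hat t$ has multipliers $(\lambda,\mu^+,\mu^-)$. The multipliers of the lift consist of $\mu^\pm$ and the new pairs $(\lambda^Td_j^+,\lambda^Td_j^-)$.*

*Consequently, B-stationarity is preserved if and only if the following holds at every $p$:*

**(B)** *For each $i\in A$, some edge vector is a positive multiple of the unit vector $e_i$.*

*Proof.* The kernel of the lifted split Jacobian consists of the vectors $(\delta,\delta w,\delta u,\delta v)$ such that $\delta\in\ker DG$ and $(DH\delta,\delta w)=D\Phi(0)(\delta u,\delta v,\delta\eta)$ for some $\delta\eta$. On this kernel,

$$DH_A\delta=\sum_j\,(d_j^+\delta u_j+d_j^-\delta v_j).\tag{2.1}$$

Consider the kernel vectors whose components $\delta u^t,\delta v^t,\delta u,\delta v$ all vanish. Since $\partial_\eta c_{A^c}$ is surjective, they project onto

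$$\{\delta\in\ker DG:\ DH_A\delta=0,\ \delta u^t=\delta v^t=0\}.$$

Hence multipliers exist for both problems or for neither. Inserting (2.1) into (1.1) gives their values.

The problems (T$_\lambda$) realize every $\lambda$. So B-stationarity is preserved exactly when the edge vectors have dual cone $\mathbb R^A_+$. This means that they generate $\mathbb R^A_+$, which is (B). ∎

## 3 Rigidity and Lower Bounds

Throughout this section, the slack system preserves LIKQ and has finite slack sets. Finiteness is no restriction for lower bounds on the multiplicity.

### 3.1 Branch Structure

Let $D$ be a small compact box centered at the origin of a chart. For $\sigma\in\{\pm1\}^r$, define the *branch*

$$O_\sigma=\{(\zeta,\eta)\in\operatorname{int}D:\ \sigma_j\zeta_j>0\text{ for all }j\}.$$

We identify it with its image in $\mathcal W$. Let $\Phi_\sigma(\zeta,\eta)$ be obtained from $\Phi$ by setting $(u_j,v_j)=(\zeta_j,0)$ if $\sigma_j=1$, and $(u_j,v_j)=(0,-\zeta_j)$ otherwise. This $C^1$ map agrees with the chart on $\overline{O_\sigma}$.

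**Lemma 3.1 (Every Branch Covers).** *At every $p$ we have $r+n_\eta=m$ and $r\le|A|$. Over $Q^\circ$, the projection $\pi$ is a local homeomorphism. For each sufficiently small box and each $\sigma$, the set $\pi(\overline{O_\sigma})$ contains a neighborhood of $\hat c$ in $\mathbb R^m_+$.*

*Proof.* Lemma 2.3 gives $n_\eta\ge m-|A|$. Applied at a point over $Q^\circ$, this yields $r+n_\eta\ge m$.

On a branch, $\pi$ is a $C^1$ map with finite fibers. By the constant rank theorem, it has rank $r+n_\eta$ on a dense subset of the branch. Hence $r+n_\eta=m$ and $r\le|A|$. Over $Q^\circ$ we get $r=0$, and $\partial_\eta c$ is invertible.

Choose $D$ so small that $p$ is its only point over $\hat c$. Let $V$ be the intersection of $\mathbb R^m_+$ with an open ball around $\hat c$ that misses the compact set $\pi(\partial D)$. Put $V^\circ=V\cap Q^\circ$.

The set $\pi(O_\sigma)\cap V^\circ$ is open. It is nonempty, because $O_\sigma$ contains points of rank $m$ arbitrarily close to $p$, and these lie over $Q^\circ$. It is also closed in $V^\circ$: a point of $\overline{O_\sigma}\setminus O_\sigma$ lies on $\partial D$ or has $r\ge1$, so it does not lie over $V^\circ$.

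As $V^\circ$ is connected, $V^\circ\subseteq\pi(O_\sigma)$. Compactness gives $V\subseteq\pi(\overline{O_\sigma})$. ∎

**Lemma 3.2 (Disjoint Supports).** *Suppose that $(d_j^\varepsilon)_i>0$ and $\sigma_j=\varepsilon$, and let the box be small. Then $\overline{O_\sigma}$ contains points over $F_i$, and $\zeta_j=0$ at all of them. Edge vectors with different indices $j$ have disjoint supports.*

*Proof.* On $\overline{O_\sigma}$, the derivative of $c_i$ with respect to $|\zeta_j|$ is at least some $\gamma>0$. Since $c_i\ge0$ where $\zeta_j=0$, we obtain

$$c_i\ge\gamma|\zeta_j|\quad\text{on }\overline{O_\sigma}.\tag{3.1}$$

Points over $F_i$ exist by Lemma 3.1, and (3.1) gives $\zeta_j=0$ there.

Suppose that also $(d_l^{\varepsilon'})_i>0$ with $l\ne j$. Choose $\sigma_j=\varepsilon$ and $\sigma_l=\varepsilon'$. Then two switching variables vanish at a point over $F_i$, contradicting $r\le|A|$ at that point. ∎

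### 3.2 Rigidity of Absolute Value Slacks

**Theorem 3.3 (Rigidity).** *The following statements are equivalent.*

1. *The system preserves AKQ.*
2. *GKQ holds at every lift of every feasible point of a linear program.*
3. *The system preserves M-stationarity.*
4. *At every $p$, the coordinates $\zeta_j$ can be indexed by $A$ so that $d_i^+$ and $d_i^-$ are both positive multiples of $e_i$.*

*If they hold, then near each $p$ every closed branch is the graph of a $C^1$ function $w_\sigma(c)$ over a neighborhood of $\hat c$ in $\mathbb R^m_+$. Moreover, the substitution $x_i=\operatorname{sign}(\zeta_i)\,c_i$ identifies $\mathcal W$ near $p$ with*

$$\{(c,x):\ c_i=|x_i|\text{ for } i\in A\}\quad\text{near }(\hat c,0).$$

*Proof.* (1)⇒(2). Linear programs satisfy AKQ, and AKQ implies GKQ.

(2)⇒(4). Take the constant constraints $h(t)=\hat c$ with $t\in\mathbb R$. The lifted feasible set is the product of $\mathbb R$ and a finite set, so its tangent cone is $\mathbb R\times\{0\}$.

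Let $(\delta c,\delta w)=D\Phi(0)(\delta u,\delta v,\delta\eta)$ with $0\le\delta u\perp\delta v\ge0$, and suppose that $\delta c=0$. Then $(0,\delta w)$ is in the linearized cone of the lift, so GKQ gives $\delta w=0$. The linearized switching equations then give $\delta u=\delta v=0$, and therefore $\delta\eta=0$.

In particular, $\partial_\eta c_{A^c}$ is injective, so $r=|A|$. No edge vector is zero, since otherwise a suitable $\delta\eta$ would complete its direction to one with $\delta c=0$. By Lemma 3.2, the $|A|$ pairs of edge vectors have disjoint nonempty supports in $A$. These supports must be singletons, which gives (4).

(3)⇒(4). A B-stationary lift of (T$_\lambda$) is M-stationary, and hence $\lambda\ge0$. As in Lemma 2.5, this implies (B). For $i\in A$, let $j(i)$ be the index of an edge vector that is a positive multiple of $e_i$.

Take $\lambda=-e_i$. By Lemma 3.2, the new multiplier pairs with $j\ne j(i)$ vanish. The lift is not M-stationary, so both $(d^+_{j(i)})_i$ and $(d^-_{j(i)})_i$ are positive.

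Thus $i\mapsto j(i)$ is injective. It is bijective because $r\le|A|$. Lemma 3.2 now gives (4).

(4)⇒(3). The new multiplier pairs are $(a_i\lambda_i,b_i\lambda_i)$ with $a_i,b_i>0$. Such a pair is positive or has product zero exactly when $\lambda_i\ge0$.

(4)⇒(1). The derivative of $\pi\circ\Phi_\sigma$ at $0$ is block triangular and invertible. It maps the cone $\{\sigma_i\delta\zeta_i\ge0\text{ for all }i\}$ onto $\{\delta c_A\ge0\}$. Let $w_\sigma$ be the $w$-component of $\Phi_\sigma\circ(\pi\circ\Phi_\sigma)^{-1}$. By Lemma 3.1, the closed branch is, near $p$, the graph of $w_\sigma$ over $\mathbb R^m_+$.

Locally, the lifted feasible set therefore consists of the points $(t,w_\sigma(h(t)))$ with $t$ feasible and $\sigma$ arbitrary. Its tangent cone consists of the vectors

$$\bigl(\delta t,\ Dw_\sigma(\hat c)\,h'(\hat t;\delta t)\bigr),$$

with $\sigma$ arbitrary and $\delta t$ in the original tangent cone. Its linearized cone is given by the same formula with $\delta t$ in the original linearized cone. Hence AKQ is preserved.

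It remains to check the substitution. At a point $p'$ near $p$, (3.1) shows that $c_i=0$ implies $\zeta_i=0$. The bound $r(p')\le|A(p')|$ gives the converse. The substitution thus maps each graph $w_\sigma$ homeomorphically onto the graph $x_i=\sigma_ic_i$, and it respects their intersections. ∎

### 3.3 Lower Bounds on the Multiplicity

**Theorem 3.4 (Lower Bounds).** *Suppose that $|A(p)|=a\ge1$ for some $p$. Then the multiplicity is at least $2$. It is at least $2^{\lceil a/2\rceil}$ if B-stationarity is preserved, and at least $2^a$ if M-stationarity or AKQ is preserved.*

*Proof.* Near $p$, the set $\mathcal W$ is a topological manifold of dimension $m$. If $\pi$ were injective, invariance of domain would put $\hat c$ in the interior of $\mathbb R^m_+$. This proves the first bound.

By Lemma 3.1, each of the $2^r$ disjoint branches contains a point over every $c\in Q^\circ$ close to $\hat c$. Condition (B) requires $2r\ge a$, and Theorem 3.3(4) requires $r=a$. ∎

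For analytic data we use Hironaka's theorem [13] in the form stated in [2]. Let $F\not\equiv0$ be real analytic near $0\in\mathbb R^m$. Then there are an open set $U\ni0$, an analytic manifold $\tilde U$ and a proper analytic map $\varphi:\tilde U\to U$ with two properties. The map $\varphi$ is an isomorphism over $\{F\ne0\}$. Near each point of $\tilde U$, there are analytic coordinates centered at that point in which $F\circ\varphi$ is a unit times a monomial.

Fix $\gamma_1,\dots,\gamma_m>0$ that are linearly independent over $\mathbb Q$, and put $\gamma(\theta)=(\theta^{\gamma_1},\dots,\theta^{\gamma_m})$.

**Lemma 3.5.** *Let $\psi$ be a real analytic map from a neighborhood of $0\in\mathbb R^m$ to $\mathbb R^m_+$. Suppose that the image of every neighborhood of $0$ contains a neighborhood of $0$ in $\mathbb R^m_+$. Then $\gamma(\theta)$ has at least $2^m$ preimages for all small $\theta>0$.*

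*Proof.* Resolve $F=\psi_1\cdots\psi_m$. Suppose that the claim fails along a sequence $\theta_n\searrow0$. Choose preimages of $\gamma(\theta_n)$ in a compact subset of $U$, and lift them to points $y_n\in\tilde U$. By properness, we may assume that $y_n$ converges.

Take coordinates $y$ as above, centered at the limit. By unique factorization of analytic germs, $\psi_i\circ\varphi=\epsilon_i(y)\,y^{a_i}$ with units $\epsilon_i$. Nonnegativity forces $\epsilon_i>0$ and makes all exponents even.

Let $a$ be the integer matrix with rows $a_i$. If it is singular, then $\nu^Ta=0$ for some $\nu\in\mathbb Q^m\setminus\{0\}$. In that case

$$\theta_n^{\sum_i\nu_i\gamma_i}=\prod_i\epsilon_i(y_n)^{\nu_i}$$

has a finite positive limit. This is impossible, since the exponent is nonzero.

So $a$ is invertible. In the coordinates $\tilde y_j=y_j\exp\bigl((a^{-1}\log\epsilon(y))_j\bigr)$ we have $\psi_i\circ\varphi=\tilde y^{a_i}$. All coordinates of $\tilde y_n$ are nonzero, because $\gamma(\theta_n)>0$ and $a$ has no zero column.

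For large $n$, changing their signs gives $2^m$ points of the chart with the same value $\gamma(\theta_n)$. Their images under $\varphi$ are distinct, which is a contradiction. ∎

**Theorem 3.6 (Analytic Schemes).** *A scheme that preserves LIKQ and has real analytic $b_{\mathcal E}$ and $b_{\mathcal Z}$ has multiplicity at least $2^m$.*

*Proof.* Take $p$ over $\hat c=0$. The map $\Phi$ is analytic. For each $\sigma$, put

$$\psi_\sigma(\tau,\eta)=\pi\bigl(\Phi_\sigma(\sigma_1\tau_1^2,\dots,\sigma_r\tau_r^2,\eta)\bigr)$$

on a neighborhood of $0$ that is mapped into $\overline{O_\sigma}$. By Lemma 3.1, this map satisfies the hypotheses of Lemma 3.5.

Squaring identifies at most $2^r$ points. For small $\theta$, each closed branch therefore contains at least $2^{m-r}$ points over $\gamma(\theta)$. No switching variable vanishes over $Q^\circ$, so none of these points is shared by two branches. Summing over the $2^r$ branches proves the claim. ∎

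Both $c_i=|w_i|$ and $c_i=w_i^2$ satisfy the rank condition of Lemma 2.3 and attain this bound.

## 4 Schemes of Minimal Multiplicity

We first construct a scheme with two slack values and then take products of it.

### 4.1 A Scheme with One Switching Variable

Let $\rho(\tau)=\tau e^{-1/\tau}$ for $\tau>0$ and $\rho(\tau)=0$ otherwise. This function is $C^\infty$ and unbounded, and $\rho'>0$ on $(0,\infty)$.

The slack is $w=(y,\omega)$, where $\omega\in\mathbb R$ and $y$ lies in the hyperplane $\{\sum_iy_i=0\}$ of $\mathbb R^m$. The only switching variable is $z^w=\omega$, and $[\omega]^\pm$ stands for $(|z^w|\pm\omega)/2$. Consider the equations

$$
c_i=\sum_{l=1}^m\rho(y_i-y_l)+\omega^2e^{y_i}+[\omega]^+\prod_{l<i}c_l+[\omega]^-\prod_{l>i}c_l,\qquad i=1,\dots,m.\tag{4.1}
$$

**Lemma 4.1.** *System (4.1) is a proper scheme that preserves LIKQ. Each of its halves $\{\omega\ge0\}$ and $\{\omega\le0\}$ is the graph of a continuous function on $\mathbb R^m_+$. If $A\ne\emptyset$, then $\omega=0$, and $d^+$ and $d^-$ are positive multiples of $e_{\min A}$ and $e_{\max A}$, respectively.*

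*Proof.* Reversing the order of the indices exchanges the two halves, so we treat $\omega\ge0$.

*Range and properness.* Given $(y,\omega)$, the equations determine $c_1,\dots,c_m$ successively, and all terms are nonnegative. If $\omega>0$, then $c\in Q^\circ$. If $\omega=0$, then $A(c)$ is the set of indices that minimize $y_i$.

A bound on $c$ bounds $\rho(\max_i y_i-\min_i y_i)$, hence $y$, and then $\omega$. The solution set is closed, so $\pi$ is proper.

*Rank condition for $\omega>0$.* Suppose that $(\delta y,\delta\omega)$ annihilates the derivative of the right-hand side with respect to $(y,\omega)$. We may assume $\delta\omega\ge0$. Choose $i$ with $\delta y_i$ maximal, so that $\delta y_i\ge0$. In row $i$,

$$\sum_l\rho'(y_i-y_l)(\delta y_i-\delta y_l)+\omega^2e^{y_i}\delta y_i+\Bigl(2\omega e^{y_i}+\prod_{l<i}c_l\Bigr)\delta\omega=0 ,$$

all terms are nonnegative. Hence $\delta\omega=\delta y_i=0$, and so $\delta y=0$. The square matrix $\partial_w\Gamma$ is therefore invertible.

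*Rank condition for $\omega=0$.* The switching equation is solved by $\delta\omega$, and the rows $i\in A$ are solved by $\delta c_i$.

The remaining rows depend on $\delta y$ only through differences. We may thus set $\delta y_A=0$ and subtract the mean afterwards. When the indices $i\notin A$ are ordered by the values $y_i$, these rows are triangular in $\delta y_{A^c}$. Their diagonal entries $\sum_l\rho'(y_i-y_l)$ are positive. This proves the rank condition.

For $i\in A$, the linearized equation is

$$\delta c_i=\delta u\prod_{l<i}c_l+\delta v\prod_{l>i}c_l,$$

which gives the stated edge vectors.

*Injectivity.* Let $(y,\omega)$ and $(y',\omega')$ belong to the same $c$, with $\omega'\ge\omega\ge0$. Choose $i$ that maximizes $y_i'-y_i$, so that $y'_i\ge y_i$. Every term in row $i$ is at least as large for $(y',\omega')$ as for $(y,\omega)$. Hence corresponding terms agree.

If $\omega'>0$, the exponential term gives $\omega'=\omega$ and $y_i'=y_i$, and therefore $y'=y$.

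If $\omega'=0$, choose $l\in A(c)$. The equality $\rho(y_i'-y_l')=\rho(y_i-y_l)$ has nonnegative arguments, so $l$ also maximizes $y'_l-y_l$. Exchanging $y$ and $y'$ shows that $l$ minimizes it as well. Thus $y'-y$ is constant, and hence zero.

*Surjectivity.* The image of $\{\omega>0\}$ is open in $Q^\circ$ by the implicit function theorem, and closed in $Q^\circ$ by properness. So it equals $Q^\circ$. By properness again, $\{\omega\ge0\}$ is mapped onto $\mathbb R^m_+$, and the inverse is continuous. ∎

### 4.2 Product Schemes

**Definition 4.2 (Chromatic Numbers).** A partition of $\{1,\dots,m\}$ is a *$q$-coloring* of $\mathcal K$ if each class contains at most $q$ elements of each $A\in\mathcal K$. The least number of classes is $\chi_q(\mathcal K)$.

**Theorem 4.3 (Upper Bounds).** *For each $q$ there is a proper $C^\infty$ scheme for $\mathcal K$, with $m$ slack variables and multiplicity $2^{\chi_q(\mathcal K)}$, that preserves LIKQ and local minimizers. For $q=2$ it also preserves B-stationarity. For $q=1$ it also preserves B-stationarity, M-stationarity and AKQ.*

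*Proof.* Apply (4.1) separately to each class of an optimal $q$-coloring. Restrict $c$ to the open set where $\{i:c_i\le0\}\in\mathcal K$. Properness and the rank condition pass to the product, and the multiplicity is $2^{\chi_q(\mathcal K)}$.

Every point of $\mathcal W$ lies on the graph of a continuous function on $Q_{\mathcal K}$. Feasible points near $\hat t$ therefore have lifts near any given lift of $\hat t$, and local minimizers are preserved.

Each class $I$ that meets $A$ contributes positive multiples of $e_{\min(A\cap I)}$ and $e_{\max(A\cap I)}$ as edge vectors. Thus (B) holds for $q\le2$, and Theorem 3.3(4) holds for $q=1$. ∎

If $\mathcal K$ contains all subsets, then $\chi_q(\mathcal K)=\lceil m/q\rceil$. Combining Theorems 3.4, 3.6 and 4.3 gives the answer to our question.

**Theorem 4.4 (Minimal Multiplicity).** *Among all schemes for $m$ inequalities that preserve LIKQ, the least multiplicity is*

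1. *$2$, even if local minimizers must be preserved;*
2. *$2^{\lceil m/2\rceil}$ if B-stationarity must be preserved;*
3. *$2^m$ if M-stationarity must be preserved, if AKQ must be preserved, or if the data must be real analytic.*

**Remark 4.5.** In the scheme for (2), the two sides of one kink serve two different inequalities. The tangent directions then reach only the two edges of the quadrant. This suffices for B-stationarity under LIKQ, which depends only on their convex hull.

It does not suffice for degenerate problems. For $m=2$, $h(t)=(t,t)$ and $f(t)=-t$, the lift of $0$ under (4.1) is B-stationary, although $0$ is not.

## 5 Restricted Active Sets

We now prove that Theorem 4.3 is optimal for every $\mathcal K$, and then allow the equations to vary locally.

**Definition 5.1 (Patched Scheme).** A *patched scheme* for $\mathcal K$ is a set $\mathcal W\subseteq\mathbb R^m\times\mathbb R^k$ with $\pi(\mathcal W)=Q_{\mathcal K}$, together with a cover by relatively open sets that are solution sets of slack systems. It preserves a property if all these systems do. Multiplicity and properness are defined as before.

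A scheme for $\mathcal K$ is a patched scheme with one patch.

**Lemma 5.2 (Sheets).** *Let a proper patched scheme with finite slack sets preserve LIKQ and B-stationarity. Then there are finitely many continuous maps $s:Q_{\mathcal K}\to\mathcal W$ with $\pi\circ s=\mathrm{id}$, called* sheets, *whose images are closed and partition $\pi^{-1}(Q^\circ)$. At each $p$, inclusion gives a bijection between the branches at $p$ and the sheets through $p$.*

*Proof.* By (B) and Lemma 3.1, we have $r=0$ exactly over $Q^\circ$. There $\pi$ is a proper local homeomorphism, and hence a finite covering. The covering is trivial because $Q^\circ$ is convex. Let $s$ be one of its continuous sections.

Given $c\in Q_{\mathcal K}$, choose arbitrarily small disjoint boxes around the points over $c$. By properness, their interiors contain $\pi^{-1}(V)$ for a small ball $V$ around $c$. The connected set $s(V\cap Q^\circ)$ lies in one box, and in one branch of that box.

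Thus $s$ has a limit at $c$, and it extends continuously to $Q_{\mathcal K}$. Its image is the closed set $\{p:p=s(\pi(p))\}$. The same argument shows that a sheet through $p$ meets exactly one branch near $p$.

Conversely, each branch at $p$ is connected, lies over $Q^\circ$ and accumulates at $p$. It therefore lies in exactly one sheet, and this sheet passes through $p$. ∎

### 5.1 A Single Abs-Normal Form

**Theorem 5.3 (Multiplicity and Colorings).** *Among proper schemes for $\mathcal K$ that preserve LIKQ, the least multiplicity is $2^{\chi_2(\mathcal K)}$ if B-stationarity must be preserved. It is $2^{\chi_1(\mathcal K)}$ if M-stationarity or AKQ must be preserved.*

*Proof.* Theorem 4.3 gives the upper bounds. For the lower bounds we may assume finite slack sets. Put $q=2$ in the first case and $q=1$ in the second. Lemma 5.2 applies in both cases, since Theorem 3.3(4) implies (B).

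On $s(Q^\circ)$, the vector $\operatorname{sign}z^w$ is constant and has no zero entry. Call it the signature of the sheet $s$. At each point of $s(F_i)$, exactly one switching variable vanishes. Its index $\kappa_s(i)$ is constant by continuity, since $F_i$ is connected. The other branch at such a point belongs to a sheet whose signature differs from that of $s$ only in entry $\kappa_s(i)$.

We claim that $\kappa_s$ is a $q$-coloring. Let $A\in\mathcal K$, choose $c$ with $A(c)=A$, and put $p=s(c)$. For $i\in A$, choose an edge vector $d_j^\varepsilon$ that is a positive multiple of $e_i$.

Let $O$ be the branch of $s$ at $p$. Let $O'$ be the branch with the same signs, except that its $j$-th sign is set to $\varepsilon$. By Lemma 3.2, $\overline{O'}$ contains a point over $F_i$ with $\zeta_j=0$. This point also lies in $\overline O$, and hence on $s$. So $\zeta_j$ is the switching variable with index $\kappa_s(i)$.

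Each switching variable has only two edge vectors, so each color occurs at most twice in $A$. Under Theorem 3.3(4), it occurs at most once. This proves the claim.

The signatures thus form a nonempty set of vertices of a cube in which every element has at least $\chi=\chi_q(\mathcal K)$ neighbors within the set. Such a set has at least $2^\chi$ elements. Indeed, a nonconstant coordinate splits it into two nonempty sets with the same property for $\chi-1$, and induction applies. Hence there are at least $2^\chi$ sheets. ∎

**Remark 5.4.** For the facet inequalities of a simple three-dimensional polytope, the four color theorem [1] gives $\chi_1\le4$, and hence $\chi_2\le2$. So 16 slack values suffice to preserve LIKQ, AKQ and both stationarity concepts, however many facets there are. Four suffice for LIKQ and B-stationarity.

### 5.2 Locally Defined Abs-Normal Forms

Call a linear code $C\subseteq\mathbb F_2^m$ *admissible* if no nonzero word has its support in $\mathcal K$. Let $\beta(\mathcal K)$ be the largest size of an admissible code. In the terminology of [3, 7], $\log_2\beta(\mathcal K)$ is the real Buchstaber invariant of $\mathcal K$.

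**Theorem 5.5 (Multiplicity and Codes).** *Suppose that $\mathcal K$ contains all two-element sets. Among proper patched schemes for $\mathcal K$ that preserve LIKQ and AKQ, the least multiplicity is $2^m/\beta(\mathcal K)$. The same holds with M-stationarity in place of AKQ.*

*Proof. Lower bound.* We may assume finite slack sets. For a sheet $s$ and $c\in F_i$, exactly one other sheet passes through $s(c)$. By the normal form in Theorem 3.3, this partner is locally independent of $c$. Since $F_i$ is connected, we obtain an involution $R_i$ on the set of sheets.

Let $A(c)=A\in\mathcal K$. The sheets through $s(c)$ correspond to the sign vectors $\sigma\in\{\pm1\}^A$. By the normal form, $R_i$ reverses $\sigma_i$ for $i\in A$.

Taking two-element sets $A$ shows that all the $R_i$ commute, so $\mathbb F_2^m$ acts on the sheets. Taking general $A\in\mathcal K$ shows that the stabilizer $C$ of $s$ is admissible. The orbit of $s$ has $2^m/|C|\ge2^m/\beta(\mathcal K)$ elements.

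*Upper bound.* Let $C$ be admissible. For $\nu\in\mathbb F_2^m$ write $x^\nu=\prod_{i:\nu_i=1}x_i$. On the open set $X=\{x\in\mathbb R^m:|x|\in Q_{\mathcal K}\}$ define

$$\Psi(x)=\bigl(|x|,\ (x^\nu)_{\nu\in C^\perp}\bigr),\qquad\mathcal W=\Psi(X).$$

The maps $\Psi:X\to\mathcal W$ and $\pi:\mathcal W\to Q_{\mathcal K}$ are proper, because $x\mapsto|x|$ is. The group $\mathbb F_2^m$ acts on $X$ by sign changes, and $\Psi$ is invariant under $C$. Hence the multiplicity is at most $2^m/|C|$.

Fix $\hat x\in X$ and put $A=A(|\hat x|)$. Suppose that a sign change $\varepsilon$ leaves $\Psi(\hat x)$ unchanged. Then $\varepsilon$ is orthogonal to all words of $C^\perp$ that vanish on $A$, so $\varepsilon\in C+\mathbb F_2^A$. Since $\hat x_A=0$, the fibers of $\Psi$ are exactly the $C$-orbits. Being proper, $\Psi$ is the quotient map by this finite group, and it is therefore open.

Admissibility gives $C\cap\mathbb F_2^A=\{0\}$. So for each $i\in A$ there is a word $\nu(i)\in C^\perp$ that agrees with $e_i$ on $A$. Near $\Psi(\hat x)$, define smooth functions of $(c,w)$ by

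$$\xi_l=\operatorname{sign}(\hat x_l)\,c_l\quad(l\notin A),\qquad\xi_i=w_{\nu(i)}\big/\xi^{\nu(i)-e_i}\quad(i\in A).$$

They satisfy $\xi(\Psi(x))=x$ for $x$ near $\hat x$. Consequently, near $\Psi(\hat x)$ the set $\mathcal W$ is the solution set of

$$z_i^w=\xi_i,\quad c_i=|z_i^w|\quad(i\in A),\qquad w_\nu=\xi^\nu\quad(\nu\in C^\perp\text{ different from all }\nu(i)).$$

Use $\xi_A$ and the differences $w_\nu-\xi^\nu$ as new slack coordinates. This change is smooth and invertible, and it depends on $c$ only through the inactive components $c_{A^c}$. It turns the system into the absolute value slack for the indices in $A$, with all other slacks fixed at zero. The rank condition and Theorem 3.3(4) therefore hold on the patch. ∎

If a problem in $n$ variables satisfies LIKQ on its feasible set, all its active sets belong to $\mathcal K_n=\{A:|A|\le n\}$.

**Corollary 5.6.** *Let $2\le n\le m$ and $\tau=\lfloor n/2\rfloor$. A proper scheme for $\mathcal K_n$ that preserves LIKQ and AKQ has multiplicity at least $2^m$. For proper patched schemes with these properties, the least multiplicity $N$ satisfies*

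$$\sum_{i=0}^{\tau}\binom mi\ \le\ N\ \le\ 2\,(2m)^{\tau}.$$

*Proof.* The first claim follows from $\chi_1(\mathcal K_n)=m$. The admissible codes are those of minimum distance at least $n+1$, so the lower bound on $N$ is the Hamming bound.

Put $\kappa=\lceil\log_2(m+1)\rceil$. The BCH construction [16] gives a binary linear code of length $2^\kappa-1$, distance at least $2\tau+1$ and codimension at most $\kappa\tau$. Shorten it to length $m$ and pass to the even-weight subcode. The result is admissible and has index at most $2\cdot2^{\kappa\tau}\le2(2m)^\tau$. ∎

For $m=23$ and $n=6$, the binary Golay code [16] attains the Hamming bound. The minimum is then exactly $2048$ for patched schemes, compared with $2^{23}$ for a single abs-normal form.

## 6 Conclusions

Non-unique slacks cannot be avoided by any scheme that preserves LIKQ. If AKQ or M-stationarity must also be preserved, the absolute value slack has minimal multiplicity and is locally the only choice with finite slack sets. Asking only for B-stationarity halves the exponent, up to rounding. That saving requires non-analytic functions, and we make no claim about its numerical value.

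Further savings come from knowing which inequalities can be active together. They are measured exactly by chromatic numbers for a single abs-normal form, and by linear codes for locally defined forms when any two inequalities can be active together. The minimal multiplicity of analytic schemes for a general family $\mathcal K$ is not determined here.
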